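\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Gs}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Ot}{\tilde{\mathcal O}}
\newcommand{\Mis}{\textsc{MisErr}}
\newcommand{\Abs}{\textsc{AbsErr}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{The Memory Cost of Distribution-Free\\ Sequential Prediction with Abstentions}
\author{Claude}
\date{Autonomous unpublished manuscript}

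\begin{document}
\maketitle

\begin{abstract}
We consider online classification of an i.i.d.\ stream mixed with correctly labeled adversarial injections, where abstaining is free on injected rounds. A few clean samples suffice to build a good predictor in this model. The learner cannot tell which samples are clean, however, and the known distribution-free algorithms for general VC classes draw on the whole history. We ask how many examples must be remembered. For fixed VC dimension and oblivious adversaries, we show that a learner storing $S$ examples and making $M$ mistakes can guarantee
\[
\frac{T}{\sqrt{M\min(M,S)}}
\]
erroneous abstentions in $T$ rounds, up to logarithmic factors. We prove a matching lower bound for linear classifiers in $\R^8$. In particular, polylogarithmic memory suffices for every VC class, the optimal worst-case total error with such memory is $T^{2/3}$, and the unconstrained rate $\sqrt T$ requires $\sqrt T$ stored examples. No such memory cost arises when the clean distribution is known.
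\end{abstract}

\section{Introduction}

In realizable online classification, a learner sees instances $x_1,\dots,x_T$ one at a time and predicts their labels under an unknown function from a class $\F$. Neither of the two classical regimes requires much memory. On adversarial data, a class of finite Littlestone dimension can be learned by storing only the misclassified examples \cite{Lit88}. On i.i.d.\ data, boosting learns a class of finite VC dimension while storing a number of examples polylogarithmic in the inverse error \cite{Sch90}. We show that a natural model between these regimes behaves differently.

\paragraph{Sequential learning with abstentions.}
Goel, Hanneke, Moran and Shetty \cite{GHMS23} let an adversary insert any number of correctly labeled instances into an i.i.d.\ stream with marginal $\mu$. The learner may abstain. Every wrong prediction counts toward its \emph{misclassification error}, while only abstentions on clean rounds count toward its \emph{abstention error}. If $\mu$ is known and $\F$ has VC dimension $d$, the total error can be made logarithmic in $T$ \cite{GHMS23}. The sharpest such algorithm \cite{BEGNY26} needs to remember only its $\mathcal O(d\log T)$ mistakes.

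For unknown $\mu$, Yu and Blanchard \cite{YB26} gave the first guarantee for all VC classes against oblivious adversaries, with misclassification error $\mathcal O(T^{3\alpha})$ and abstention error $\Ot(d^2T^{1-\alpha})$. Lower bounds in \cite{EG26,YB26} show that the product of the two errors must be of order $T$. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} then closed the gap, obtaining the optimal total error $\mathcal O(\sqrt{dT})$. Montasser \cite{Mon26} obtained the same exponents for classes with small brackets, including linear classifiers, along with agnostic guarantees.

The algorithm of \cite{YB26} has a suggestive structure. Each of its weak learners uses only a small set of past instances, and one weak learner built from clean instances is enough. Because that set cannot be identified, the algorithm keeps every instance and tries every small subset. The later algorithms for general classes also draw on the entire history. This leads to the following question, which to our knowledge has not been studied.

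\begin{quote}
\emph{How many examples must a learner remember when it does not know which ones are clean?}
\end{quote}

\paragraph{Our contributions.}
We determine the worst-case tradeoff between memory, misclassification error and abstention error against oblivious adversaries, up to logarithmic factors and for fixed VC dimension. It is shown in Figure~\ref{fig}.

We give an algorithm \textsc{RenewBoost} which, for any $M,S\le T$, stores $\Ot(d^2S)$ examples, makes $\Ot(dM)$ mistakes, and has abstention error $\Ot(T/M+d^2T/\sqrt{MS})$. With $S=1$ its memory is polylogarithmic and its total error is $\Ot(d^2T^{2/3})$. This is already below the rate $T^{3/4}$ that \cite{YB26} obtained with the full history. With $S=M$ it matches the optimal dependence on $T$ and $M$ of \cite{BEGNY26}. It never uses the label of a round on which it abstains.

We then prove that, for linear classifiers in $\R^8$, no learner improves on this tradeoff by more than logarithmic factors. Thus ignorance of $\mu$ forces polynomial memory on any learner with optimal error, even for a standard class of constant dimension.

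\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=4.2]
\fill[red!35] (0,0)--(1,0)--(0,1)--cycle;
\fill[yellow!45] (1,0)--(0,1)--(0.5,1)--cycle;
\fill[green!35] (1,0)--(0.5,1)--(1,1)--cycle;
\draw[thick] (0,0) rectangle (1,1);
\draw[very thick] (1,0)--(0,1);
\draw[very thick] (1,0)--(0.5,1);
\draw[dashed] (1,0)--(0.667,1);
\node at (0.89,0.78) {\textbf 1};
\node at (0.42,0.78) {\textbf 2};
\node at (0.3,0.3) {\textbf 3};
\node[below] at (0,0) {$1$};
\node[below] at (0.5,0) {$\sqrt T$};
\node[below] at (1,0) {$T$};
\node[left] at (0,1) {$T$};
\node[below] at (0.5,-0.14) {Abstention error};
\node[rotate=90] at (-0.18,0.5) {Misclassification error};
\end{tikzpicture}
\caption{Achievable errors on logarithmic axes. Polylogarithmic memory suffices in region \textbf 1. In region \textbf 2, misclassification error $M$ and abstention error $A$ require memory $\tilde\Theta(T^2/(MA^2))$. Region \textbf 3 is unachievable with any memory \cite{YB26}. The dashed line is the guarantee of \cite{YB26}.}
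\label{fig}
\end{figure}

\paragraph{Related work on memory.}
Measuring a learner's memory in stored examples goes back to \cite{Flo89,AFHM96}. The same convention is used for communication in \cite{KLMY19}. Memory--regret tradeoffs for prediction with experts are studied in \cite{SWXZ22,PZ23,PR23}. They depend polynomially on the number of experts, which makes them unsuitable for the exponentially many weak learners of \cite{YB26}.

Our algorithm borrows dyadic merging from \cite{BS80} and the idea of favoring violated constraints from \cite{Cla95}. Its retention rule is in the spirit of pick-and-drop sampling \cite{BO13}. Our lower bound hides a version of the streaming needle problem \cite{AMOP08} inside a sequence labeled by one halfspace.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:weak} and~\ref{sec:boost} describe the weak learners and the procedure that combines them. Section~\ref{sec:lower} constructs the hard stream, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendix.

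\section{Preliminaries}\label{sec:prelim}

\paragraph{Abstention learning setup.}
Let $\F\subseteq\{0,1\}^\X$ have VC dimension $d\ge1$, and let $T\ge2$. An \emph{oblivious adversary} chooses in advance a distribution $\mu$ on $\X$, a target $f^\star\in\F$, a set $\Cl\subseteq[T]$ of clean rounds, and the instances $(x_t)_{t\notin\Cl}$. The instances $(x_t)_{t\in\Cl}$ are drawn i.i.d.\ from $\mu$. We write $\mu_t$ for the law of $x_t$, which is either $\mu$ or a point mass.

The learner is not told $\mu$, $f^\star$ or $\Cl$. In round $t$ it sees $x_t$, outputs $\hat y_t\in\{0,1,\perp\}$, and then sees $y_t=f^\star(x_t)$. In the \emph{censored} model, it sees $y_t$ only if $\hat y_t\ne\perp$. Its errors are
\[
\Mis=\sum_{t\in[T]}\1[\hat y_t=1-y_t],\qquad \Abs=\sum_{t\in\Cl}\1[\hat y_t=\perp].
\]

\paragraph{Bounded-memory learners.}
An \emph{example} is an instance from the stream, together with its label if that label was observed.

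\begin{definition}[Memory]
A learner has \emph{memory $S$} if all it carries from one round to the next is a list of at most $S$ examples and a string of $S\lceil\log_2T\rceil$ bits.
\end{definition}

The learner knows $\F$, $T$ and the current round. It may randomize, and its computation within a round is unrestricted. The bits may depend arbitrarily on the examples, so hashing and sketching are allowed. Our lower bound holds even if the learner has free access to its entire random seed.

\paragraph{Further notation.}
For $V\subseteq\F$, let $V^{x\to y}=\{f\in V:f(x)=y\}$. We say that $V$ \emph{shatters} a set of rounds $U$ if it realizes all $2^{|U|}$ labelings of $(x_s)_{s\in U}$. In particular, every nonempty class shatters $\emptyset$. We assume, as usual, that shattering events are measurable. The symbol $\gtrsim$ hides universal constants, and $\Ot$ and $\tilde\Theta$ also hide powers of $\log T$.

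\section{Main Results}\label{sec:main}

Our first result holds for every VC class.

\begin{theorem}\label{thm:upper}
Let $\F$ have VC dimension $d$, and let $M,S\in[T]$. The algorithm \textsc{RenewBoost} with parameters $M,S$ has memory $\Ot(d^2S)$. Against every oblivious adversary, and even in the censored model, it satisfies
\[
\E[\Mis]=\Ot(dM)\qquad\text{and}\qquad \E[\Abs]=\Ot\Big(\frac TM+\frac{d^2\,T}{\sqrt{MS}}\Big).
\]
\end{theorem}

The term $T/M$ is necessary even with unlimited memory \cite{YB26}. The second term is the cost of forgetting, and it is necessary as well.

\begin{theorem}\label{thm:lower}
Let $\F=\{x\mapsto\1[w^\top x\ge w_0]:w\in\R^8,\ w_0\in\R\}$, let $S\ge1$, and let $1\le M\le T/201$. Suppose that a learner with memory $S$ and full feedback has $\E[\Mis]\le M$ against every oblivious adversary. Then, against some oblivious adversary,
\[
\E[\Abs]\gtrsim \frac TM+\frac{T}{\sqrt{MS\ln T}}.
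\]
\end{theorem}

Balancing the two errors gives the optimal total error for each memory size.

\begin{corollary}\label{cor}
Consider linear classifiers in any fixed dimension at least $8$. There is a constant $C$ such that, for $C\ln^CT\le S\le T$, the minimax value of $\E[\Mis+\Abs]$ over learners with memory $S$ and oblivious adversaries is
\[
\tilde\Theta\Big(\sqrt T+(T^2/S)^{1/3}\Big).
\]
This holds with full or censored feedback. The upper bound holds for every fixed VC class.
\end{corollary}

Theorem~\ref{thm:lower} also constrains learners that make many mistakes. Taking $M=T/201$ shows that abstention error $A$ requires memory $\Omega(T/(A^2\ln T))$ even if a small constant fraction of all rounds may be misclassified.

\subsection{Overview of our approach}

Divide time into about $M$ blocks of length $T/M$. The mistake budget allows about one new weak learner per block. Each weak learner has a \emph{blind region}, consisting of the points on which it would abstain at some moment of its life. The danger is that some part of $\mu$ keeps returning to these regions, while its samples have been discarded in the meantime.

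Suppose that this happens in $a$ of the blocks. The affected part of $\mu$ then resembles an item of frequency $a$ in a stream of $M$ otherwise distinct items. Memory $S$ is enough to detect such an item once $a$ is about $\sqrt{M/S}$ \cite{CCF02}. This suggests abstention error $(T/M)\sqrt{M/S}$, which is the correct answer for $S\le M$.

Two difficulties remain for the upper bound. Instances need not repeat, and a sample that looks redundant now may be needed later. We therefore extend the life of a stored instance whenever it falls in a blind region. Few stored instances do so, which bounds the memory. On the other hand, a point that is missed often receives a total retention probability that grows \emph{quadratically} with its number of misses. This yields a bound on the misses in $L^2(\mu)$.

For the lower bound, we need injected blocks with unpredictable labels, among which a recurring clean block goes unnoticed. All of them must be labeled by a single function from a class of bounded VC dimension. We achieve this by nested affine rescalings.

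\section{Weak learners from a stored sample}\label{sec:weak}

Our weak learner is an empirical form of the shattering rule of \cite{BEGNY26}. That rule descends from \cite{Han12,GHMS23}, and the count below is a weighted sum of the U-statistics of \cite{YB26}.

Fix a set $R$ of past rounds whose instances are stored. For $V\subseteq\F$, let $\Sh(V)$ be the family of subsets of $R$ shattered by $V$. The weak learner $\textsc{WL}(R)$ maintains a state $V$, initially $\F$. On an instance $x$, it abstains if
\[
\min_{y\in\{0,1\}}|\Sh(V^{x\to y})|>\tfrac34|\Sh(V)|.
\]
Otherwise it predicts a label $y$ maximizing $|\Sh(V^{x\to y})|$, breaking ties in favor of $0$. After a mistake in round $t$, and at no other time, the calling algorithm may \emph{update} it by setting $V\gets V^{x_t\to y_t}$. The state is represented by the list of updates. The labels of $R$ are never used.

Set $m=\lfloor d\log_{4/3}(T+1)\rfloor$, and define
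\[
\Ext_V(U)=\{x\in\X:\ V^{x\to0}\text{ and }V^{x\to1}\text{ both shatter }U\}.
\]

\begin{lemma}\label{lem:weak}
The weak learner is updated at most $m$ times. Moreover, if $V$ is any of its states and $U$ is uniform in $\Sh(V)$, then:
\begin{enumerate}
\item[(i)] it abstains on $x$ in state $V$ only if $\Pb_U[x\in\Ext_V(U)]>1/2$;
\item[(ii)] $\E_U|\{s\in R:x_s\in\Ext_V(U)\}|\le d$.
\end{enumerate}
\end{lemma}

\section{Boosting with bounded memory}\label{sec:boost}

\paragraph{Windows and parameters.}
Let $2^L$ be the smallest power of two that is at least $\max(M,2)$, and let $b=\lceil T/2^L\rceil$. Extending the horizon by a factor of at most three, we assume that $T=b2^L$. Hence $b\le T/M$.

For $0\le i\le L$, split $[T]$ into consecutive \emph{windows of level $i$}, each of length $b2^i$. The first half $I$ of a window of positive level is called a \emph{left window}, and $I^+$ denotes the second half. We say that $I$ is \emph{active} during $I^+$. At any time $t$, at most $L$ windows are active. They partition the rounds preceding the level-$0$ window of $t$.

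Choose powers of two $\lambda\in(S/(2b),S/b]$ and $G\in[4L^2,8L^2)$, and set
\[
\gamma=(m+d+4)\ln(T+1),\qquad \Lambda=10(L+1)(m+1)\gamma,\qquad \bar K=2S(1+LG^2\Lambda)+\gamma.
\]
Note that $\Lambda=\Ot(d^2)$ and $\bar K=\Ot(d^2S)$.

\paragraph{The renewal rule.}
Each left window $I$ supplies a sample $R_I\subseteq I$ to a weak learner, which runs during $I^+$. Its \emph{blind region} $B_I\subseteq\X$ is the union of its abstention regions over all its states. At the end of $I^+$, membership in $B_I$ can be tested from $R_I$ and the list of updates.

For a round $s$ and a point $x$, we define a \emph{credit} $q_i=q_i(s,x)$ and a \emph{priority} $p_i=p_i(s,x)$ at each level $i$. Let $I_i(s)$ be the level-$i$ window containing $s$. We say that $(s,x)$ is \emph{renewed at level $i$} if $I_i(s)$ is a left window and $x\in B_{I_i(s)}$. Starting from $q_0=p_0=\lambda$, set
\begin{equation}\label{eq:renew}
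q_{i+1}=\begin{cases}G^2p_i&\text{if $(s,x)$ is renewed at level $i$},\\ q_i/2&\text{otherwise},\end{cases}
\qquad p_{i+1}=\min(p_i,q_{i+1}).
\end{equation}
Thus a priority normally halves at each level, and a renewal freezes it for about $2\log_2G$ levels. In all cases,
\begin{equation}\label{eq:range}
\frac{S}{2T}\le\lambda2^{-i}\le p_i\le\lambda\le S.
\end{equation}

\paragraph{Pools and colors.}
Each round $s$ independently receives a uniform \emph{color} $\kappa_s\in\{0,\dots,L\}$ and a uniform $u_s\in[0,1]$. The \emph{pool} and the sample of a level-$i$ window $I$ are
\[
K_I=\{s\in I:\kappa_s\ge i,\ u_s\le p_i(s,x_s)\},\qquad R_I=\{s\in K_I:\kappa_s=i\}.
\]
Weak learners of level $i$ are updated only in rounds of color $i$. Consequently, the instances sampled at a given level have no influence on the blind regions that decide their retention.

Priorities never increase, so $K_{I\cup I^+}\subseteq K_I\cup K_{I^+}$. The pools can therefore be maintained in one pass, as in Algorithm~\ref{alg}.

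\begin{algorithm}[t]
\caption{\textsc{RenewBoost}}\label{alg}
\DontPrintSemicolon
\For{$t=1,\dots,T$}{
Observe $x_t$. Among the active weak learners that predict on $x_t$, follow the one of lowest level. If there is none, abstain.\;
Draw $\kappa_t$ and $u_t$. If an active weak learner of level $\kappa_t$ erred on $x_t$, update it.\;
If $u_t\le\lambda$, store $x_t$ in the pool of the current level-$0$ window.\;
\For{each left window $I$ such that $I^+$ ends at $t$, by increasing level}{
Compute $K_{I\cup I^+}$ using \eqref{eq:renew}. Erase $K_I$, $K_{I^+}$ and the weak learner of $I$.\;
}
If a left window $I$ ends at $t$, start $\textsc{WL}(R_I)$.\;
If a pool has more than $\bar K$ elements, erase all examples and abstain from now on.\;
}
\end{algorithm}

\paragraph{Analysis.}
The next three lemmas concern the algorithm without the cap in its last line. For a level-$i$ window $I$, define a random measure on $\X$ by
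\[
\nu_I(B)=\sum_{s\in I:\,\kappa_s\ge i}\int_B\min\{1,p_i(s,x)\}\,d\mu_s(x).
\]
This is the expected number of pool instances in $B$, given the rounds of color less than $i$. The first lemma shows that renewals are rare and that the pools stay small.

\begin{lemma}\label{lem:pool}
There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which $\nu_I(B_I)\le\Lambda$ for every left window $I$, and $|K_I|\le\bar K$ for every window $I$.
\end{lemma}

Let $D_t$ be the intersection of the regions $B_I$ over the windows active at $t$, with $D_t=\X$ if there are none. The algorithm abstains in round $t$ only if $x_t\in D_t$. The second lemma is the combinatorial core of the argument. It holds however the misses of a point are spread over time.

\begin{lemma}\label{lem:survive}
Let $I$ be a window of level $k$, let $x\in\X$, and let $F\subseteq\{t\in I:x\in D_t\}$. Then at least half of the rounds $s\in F$ satisfy
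\[
p_k(s,x)\ge\frac{\lambda|F|}{G^2|I|}.
\]
\end{lemma}

Summing over $s\in F$ shows that $\nu_I$ dominates a truncated multiple of the squared miss count. Since $\nu_I(B_I)$ is small, the miss counts in $I$ and $I^+$ are nearly orthogonal in $L^2(\mu)$. This gives the last lemma, in which $\Cl^\star$ is the set of clean rounds of color $L$.

\begin{lemma}\label{lem:abs}
On $\mathcal E$, we have $\sum_{t\in\Cl^\star}\mu(D_t)=\Ot\big(b+d^2\sqrt{bT/S}\big)$.
\end{lemma}

Rounds of color $L$ affect no weak learner. They therefore serve as a test sample for the abstention error, and Theorem~\ref{thm:upper} follows.

\section{Hiding the clean distribution from a bounded-memory learner}\label{sec:lower}

The hard stream has $J$ \emph{phases}. Each phase has $n$ \emph{bursts}, and each burst consists of $b$ random points on a curve. As in \cite{EG26,YB26}, a burst may contain a surprise positive label, so the learner must abstain on it or risk a mistake. One burst per phase is clean, and all clean bursts use the same curve. The remaining work is to make this repetition hard to detect while keeping the labels linearly separable.

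\paragraph{Curves and classifiers.}
A \emph{curve} is a tuple $z=(\phi_0,\phi_1,\phi_2,a)$, where $a\in\R$ and each $\phi_l$ is a polynomial of degree at most two. We identify $z$ with its coefficient vector in $\R^{10}$. For a \emph{tag} $v\in[50b]$, its point is
\[
x(z,v)=\big(\phi_0(v),\phi_1(v),\phi_2(v),a,av,av^2,v,v^2\big)\in\R^8.
\]
For $\tau=(w_1,w_2,\psi)\in\R^5$, with $\psi$ a polynomial of degree at most two, define the polynomial
\[
\Theta_\tau z=\phi_0+w_1\phi_1+w_2\phi_2+a\psi.
\]
The map $\Theta_\tau$ is linear. For fixed $\tau$ and $z^\star$, the value $[\Theta_\tau(z-z^\star)](v)$ is an affine function of $x(z,v)$, so thresholding it gives a linear classifier.

Let $\mathcal P$ consist of the constant polynomial $-1$ and the polynomials $v\mapsto1-2(v-v_0)^2$ for $v_0\in[50b]$. None of them vanishes on a tag, and each nonconstant one is positive on exactly one tag. The next lemma positions the curves of a phase so that any one of them could be the clean curve.

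\begin{lemma}\label{lem:geo}
Let $O\subseteq\R^5$ be open and nonempty. There are offsets $o_i=o_i(g_1,\dots,g_{i-1})\in\mathbb Z^{10}$, for $i\in[n]$, with the following property. For every $(g_1,\dots,g_n)\in\mathcal P^n$ and $k\in[n]$, the set of $\tau\in O$ such that
\begin{equation}\label{eq:sign}
g_i(v)\cdot[\Theta_\tau(o_i-o_k+\zeta)](v)>0\qquad\text{for all } i\ne k,\ v\in[50b],\ \zeta\in[-1,1]^{10}
\end{equation}
is open and nonempty.
\end{lemma}

The offset $o_i$ depends on neither $g_i$ nor $k$. It therefore reveals neither the labels of burst $i$ nor the position of the clean burst.

\paragraph{The random variables.}
Let $Q$ be a large integer. Independently for each phase $j\in[J]$, draw the following variables. All draws are independent except for the stated dependence of $k_j$.
\begin{itemize}
\item A uniform \emph{digit} $e_j\in\{0,\dots,Q-1\}^{10}$.
\item For each burst $i\in[n]$, a list of $b$ uniform tags, and a \emph{tail} $\xi_{j,i}$ uniform on the finite set $\Omega_j=(Q^{j-J}\mathbb Z\cap[0,1))^{10}$.
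\item For each burst, a \emph{mark} $h_{j,i}$, which is $0$ with probability $1/2$ and otherwise uniform on $[b]$. The burst is \emph{quiet} if its mark is $0$.
\item An index $k_j$. It is uniform among the quiet bursts if there are at least $n/4$ of them, and uniform on $[n]$ otherwise.
\end{itemize}
Set $g_{j,i}=-1$ for a quiet burst. Otherwise set $g_{j,i}(v)=1-2(v-v_0)^2$, where $v_0$ is the tag in position $h_{j,i}$ of the burst.

Start from $O_0=\R^5$. In phase $j$, apply Lemma~\ref{lem:geo} to $O_{j-1}$ to obtain the offsets $o_{j,i}$. Let $O_j\subseteq O_{j-1}$ be the set defined by \eqref{eq:sign} for $(g_{j,i})_i$ and $k_j$. Only finitely many offsets can arise in this way, and they do not depend on $Q$.

\paragraph{The two streams.}
Let $\bar e_j=(e_j-o_{j,k_j})\bmod Q$, coordinatewise. In the \emph{null stream}, burst $(j,i)$ uses the curve
\begin{equation}\label{eq:curve}
z_{j,i}=\sum_{l<j}Q^{-l}e_l+Q^{-j}\Big(\big[(\bar e_j+o_{j,i})\bmod Q\big]+\xi_{j,i}\Big).
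\end{equation}
For each of its tags $v$ in order, it presents $x(z_{j,i},v)$ with label $\1[g_{j,i}(v)>0]$.

The \emph{planted stream} is the same, except that each tail $\xi_{j,k_j}$ is replaced by
\[
\xi_j^\star=\sum_{j<l\le J}Q^{j-l}e_l .
\]
This variable is also uniform on $\Omega_j$. After the replacement, every burst $(j,k_j)$ uses the same curve $z^\star=\sum_{l\le J}Q^{-l}e_l$. The planted stream will provide the adversary, and the null stream is used only for comparison. We denote expectations under the null and planted streams by $\E^0$ and $\E^1$.

For the rest of this section, assume that $nJb\le T$ and
\begin{equation}\label{eq:n}
n\ge100+14000\,(J-1)S\ln T.
\end{equation}

\begin{lemma}\label{lem:valid}
Let $Q$ be large enough, and condition on all the variables above except the tags of the bursts $(j,k_j)$. With probability at least $0.98$, the conditional law of the planted stream is that of an oblivious adversary for linear classifiers in $\R^8$, whose clean rounds are the bursts $(j,k_j)$.
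\end{lemma}

We measure a learner's loss in phase $j$ by
\[
Y_j=\frac{\#\{\text{bursts of phase $j$ containing a mistake}\}}{n}+\frac{\#\{\text{abstentions in burst }(j,k_j)\}}{b}\in[0,2].
\]

\begin{lemma}\label{lem:null}
Every learner satisfies $\E^0[Y_j]\ge0.49$ for all $j\in[J]$.
\end{lemma}

\begin{lemma}\label{lem:planted}
Every learner with memory $S$ satisfies $\E^1[Y_j]\ge\E^0[Y_j]-0.2$ for all $j\in[J]$.
\end{lemma}

The learner thus incurs $\Omega(nJ)$ mistakes or $\Omega(bJ)$ clean abstentions. Theorem~\ref{thm:lower} follows by taking $nJ$ of order $M$, with $J$ as large as \eqref{eq:n} permits.

\section{Conclusion}\label{sec:concl}

Against oblivious injections, every VC class can be learned with polylogarithmic memory. In the worst case, however, the optimal error tradeoff requires about as many stored examples as mistakes. We leave two directions open.

\paragraph{Dependence on the class.}
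Our bounds match for fixed $d$, and we have not determined the optimal power of $d$. It would also be interesting to characterize the classes that attain their unconstrained rate with polylogarithmic memory, and to find the smallest dimension in which Theorem~\ref{thm:lower} holds.

\paragraph{Adaptive adversaries.}
Theorem~\ref{thm:lower} applies to adaptive adversaries as well. The proof of Theorem~\ref{thm:upper} does not, since adaptive injections can create dependence between the colors. We do not know whether finite reduction dimension \cite{YB26} suffices for the same memory tradeoff in that setting.

\appendix

\section{Concentration and information inequalities}

The tools in this section are standard in nature. We include proofs for completeness.

\begin{lemma}\label{lem:chernoff}
Let $X$ be a sum of independent Bernoulli variables, and let $\gamma>0$. Each of the events $\{\E X>2X+2\gamma\}$ and $\{X>2\E X+\gamma\}$ has probability at most $e^{-\gamma}$.
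\end{lemma}
\begin{proof}
Apply Markov's inequality, using $\E e^{-X}\le e^{-\E X/2}$ and $\E e^X\le e^{2\E X}$.
\end{proof}

For distributions on a finite set, write $H^2(P,P')=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{P'(\sigma)})^2$. This quantity is at most $2$, is at most the Kullback--Leibler divergence, and does not increase under processing. The next lemma is a weak form of Hellinger subadditivity; compare \cite{Jay09}.

\begin{lemma}\label{lem:chain}
Given a random variable $\omega$, consider two finite Markov chains $(\sigma_j)_j$ with the same initial state and with transition kernels $P_j^0$ and $P_j^1$. Let $H_j^2=H^2(P_j^0(\cdot\mid\sigma_{j-1}),P_j^1(\cdot\mid\sigma_{j-1}))$. Suppose that $\E^0\sum_jH_j^2\le\epsilon$, where $\E^0$ averages over $\omega$ and the chain with kernels $P^0_j$. Then the two laws of $(\omega,(\sigma_j)_j)$ are within total variation distance $2\sqrt\epsilon+5\epsilon$.
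\end{lemma}
\begin{proof}
Work under $\E^0$, and set $\eta_j=\sqrt{P^1_j(\sigma_j\mid\sigma_{j-1})/P^0_j(\sigma_j\mid\sigma_{j-1})}-1$. Given $\omega$ and the past, $\eta_j$ has mean $-H_j^2/2$ and second moment at most $H_j^2$. Orthogonality of martingale differences gives $\E^0|\sum_j\eta_j|\le\sqrt\epsilon+\epsilon/2$. The total variation distance is the expectation of the left side of
\[
\Big(1-\prod_j(1+\eta_j)^2\Big)_+\le2\Big|\sum_j\eta_j\Big|+4\sum_j\eta_j^2 .
\]
This inequality is immediate if some $\eta_j<-1/2$. Otherwise it follows from $\ln(1+\eta_j)\ge\eta_j-\eta_j^2$ and $1-e^u\le-u$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:message}
Let $\xi_1,\dots,\xi_n$ be independent and uniform on a finite set $\Omega$. Let $D$ be a function of them taking at most $N$ values, and let $K\subseteq[n]$ be a function of $D$ with $|K|\le S$. Then $Z=(D,(\xi_i)_{i\in K})$ satisfies
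\[
\sum_{i=1}^n\E_{\zeta\sim\mathrm{Unif}(\Omega)}\,H^2\big(\Law(Z\mid\xi_i=\zeta),\Law(Z)\big)\le2S+\ln N.
\]
\end{lemma}
\begin{proof}
The $i$-th term is the value of $H^2$ between the joint law of $(Z,\xi_i)$ and the product of its marginals. It therefore equals $\E_ZH^2(\Law(\xi_i\mid Z),\mathrm{Unif}(\Omega))$.

Fix $Z=z$, and write $\Ent$ for Shannon entropy in nats. The indices in $K$ contribute at most $2S$. By subadditivity of entropy, the others contribute at most
\[
\sum_{i\notin K}\big(\ln|\Omega|-\Ent(\xi_i\mid Z=z)\big)\le(n-|K|)\ln|\Omega|-\Ent(\xi\mid Z=z).
\]
The average of the right side over $z$ is $\Ent(Z)-\E|K|\ln|\Omega|\le\Ent(D)\le\ln N$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}

We first record the independence provided by the colors. Let $\Gs_i$ be the $\sigma$-algebra that reveals which rounds have color less than $i$, together with $(x_s,\kappa_s,u_s)$ for those rounds. Consider the algorithm without its cap. By induction on $i$, the functions $p_i,q_i$ are $\Gs_i$-measurable, and the weak learners of level $i$ and their blind regions are $\Gs_{i+1}$-measurable.

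Since the adversary is oblivious, the rounds of color at least $i$ are independent given $\Gs_i$. In each of them, $x_s\sim\mu_s$, $u_s$ is uniform, and $\kappa_s$ is uniform on $\{i,\dots,L\}$, all independently.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Memory and feedback.} Between rounds, the algorithm holds at most $L+1$ pools of size at most $\bar K$ and at most $L$ update lists of length at most $m$. Priorities and credits are powers of two in $[\lambda2^{-L},G^2\lambda]$. For a pool element it suffices to keep these two numbers, its round, its color, and the position of $u_s$ relative to those powers of two. This takes $\mathcal O(\log T)$ bits, so the memory is $\Ot(d^2S)$.

Labels are used only in rounds where some active weak learner predicts. The algorithm itself predicts in those rounds, so it can be run in the censored model.

By Lemma~\ref{lem:pool}, the cap adds at most $1/T$ to the expected abstention error. It adds no mistakes, so we ignore it from now on.

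\emph{Misclassification error.} Whether a given weak learner errs in round $t$ is independent of $\kappa_t$. Its expected number of mistakes is therefore $L+1$ times its expected number of updates. By Lemma~\ref{lem:weak}, this is at most $(L+1)m$. There are fewer than $2^L\le2M$ weak learners, so $\E[\Mis]\le2M(L+1)m$.

\emph{Abstention error.} The event $\hat y_t=\perp$ is independent of $\kappa_t$ and implies $x_t\in D_t$. Since $\Cl^\star$ and the sets $D_t$ are $\Gs_L$-measurable,
\[
\E[\Abs]=(L+1)\,\E\sum_{t\in\Cl^\star}\1[\hat y_t=\perp]\le(L+1)\,\E\sum_{t\in\Cl^\star}\mu(D_t).
\]
Bound the last sum by Lemma~\ref{lem:abs} on $\mathcal E$ and by $T$ elsewhere. Substituting $b\le T/M$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
a=\sqrt{\frac{M}{280S\ln T}},\qquad J=\lceil a\rceil,\qquad n=\lceil200M/J\rceil,\qquad b=\lfloor T/(nJ)\rfloor.
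\]
We have $J\le M$ and $J(J-1)\le2a^2$. Hence $100M/J$ is at least $100$ and at least $14000(J-1)S\ln T$, which gives \eqref{eq:n}. Also $200M\le nJ\le201M\le T$, so $b\ge T/(402M)$.

By Lemmas~\ref{lem:null} and~\ref{lem:planted}, the average $\bar Y=J^{-1}\sum_jY_j$ satisfies $\E^1[\bar Y]\ge0.29$. The exceptional event in Lemma~\ref{lem:valid} contributes at most $0.04$. Therefore some oblivious adversary, extended to $T$ rounds by clean draws, forces
\[
\frac{\E[\Mis]}{nJ}+\frac{\E[\Abs]}{bJ}\ge\E[\bar Y]\ge\frac14.
\]
The first term is at most $1/200$ by assumption. Thus $\E[\Abs]\ge bJ/5\gtrsim(T/M)\max(1,a)$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, apply Theorem~\ref{thm:upper} with a parameter $S'\ge1$ that is smaller than $S$ by a suitable polylogarithmic factor, and with $M=\lceil\max\{\sqrt T,(T^2/S')^{1/3}\}\rceil$.

For the lower bound, restrict instances to an $8$-dimensional subspace. Suppose that the total expected error is always at most $M$, with $M\ge1$. Either $M>T/201$, or Theorem~\ref{thm:lower} gives both $M^2\gtrsim T$ and $M^3\gtrsim T^2/(S\ln T)$.
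\end{proof}

\section{Proofs of Section~\ref{sec:weak}}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Initially $|\Sh(V)|\le(T+1)^d$. Since $f^\star\in V$, we always have $|\Sh(V)|\ge1$. On a mistake, the true label minimizes $|\Sh(V^{x\to y})|$, so an update multiplies $|\Sh(V)|$ by at most $3/4$. Hence there are at most $m$ updates.

The families $\Sh(V^{x\to0})$ and $\Sh(V^{x\to1})$ are contained in $\Sh(V)$. If each has relative size greater than $3/4$, their intersection has relative size greater than $1/2$. This is (i).

For (ii), if $x_s\in\Ext_V(U)$ with $s\in R$, then $s\notin U$ and $U\cup\{s\}\in\Sh(V)$. Each shattered set arises from at most $d$ pairs $(U,s)$, so there are at most $d|\Sh(V)|$ such pairs.
\end{proof}

\section{Proofs of Section~\ref{sec:boost}}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
\emph{Blind regions.} We take a union bound over the possible update lists, as in the censored analysis of \cite{YB26}. Fix a left window $I$ of level $i$. Condition on $\Gs_i$ and on $(x_t)_{t\in I^+}$, which fixes $\nu_I$.

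Take $W\subseteq I^+$ with $|W|\le m$, and let $V$ be the class of functions in $\F$ consistent with the examples of $W$. Take also $U\subseteq I$ with $|U|\le d$. Given in addition $(x_s)_{s\in U}$, the region $\Ext_V(U)$ is fixed. Then
\[
X_{W,U}=|\{s\in R_I\setminus U:x_s\in\Ext_V(U)\}|
\]
is a sum of independent Bernoulli variables, with mean at least $(\nu_I(\Ext_V(U))-d)/(L+1)$. By Lemma~\ref{lem:chernoff}, except with probability $e^{-\gamma}$,
\begin{equation}\label{eq:ext}
\nu_I(\Ext_V(U))\le d+2(L+1)(X_{W,U}+\gamma).
\end{equation}
There are at most $(T+1)^{m+d+1}$ triples $(I,W,U)$. So \eqref{eq:ext} holds for all of them except with probability $(T+1)^{-3}$.

On this event, let $V$ be a state of the weak learner of $I$, and average \eqref{eq:ext} over $U\in\Sh(V)$. By Lemma~\ref{lem:weak}(ii), the result is at most $d+2(L+1)(d+\gamma)\le5(L+1)\gamma$. By Lemma~\ref{lem:weak}(i), the abstention region of $V$ has $\nu_I$-measure at most $10(L+1)\gamma$. There are at most $m+1$ states, so $\nu_I(B_I)\le\Lambda$.

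\emph{Pool sizes.} For a level-$i$ window $I$, define its total credit
\[
\Psi_I=\sum_{s\in I:\,\kappa_s\ge i}\int q_i(s,x)\,d\mu_s(x)\ \ge\ \nu_I(\X).
\]
At level $0$, we have $\Psi_I=\lambda b\le S$. By \eqref{eq:range}, $p_i\le S\min(1,p_i)$. Hence \eqref{eq:renew} gives
\[
\Psi_{I\cup I^+}\le\tfrac12(\Psi_I+\Psi_{I^+})+G^2S\,\nu_I(B_I).
\]
On the event above, it follows that $\Psi_I\le S(1+LG^2\Lambda)$ for every window.

Given $\Gs_i$, the size $|K_I|$ is a sum of independent Bernoulli variables with mean $\nu_I(\X)$. By Lemma~\ref{lem:chernoff}, we have $|K_I|\le2\nu_I(\X)+\gamma$ for all windows, except with probability $2Te^{-\gamma}$. Let $\mathcal E$ be the intersection of the two events. Its complement has probability at most $(T+1)^{-3}+2Te^{-\gamma}\le T^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:survive}]
For $s\in F$ and $0\le j\le k$, let $n_j=|F\cap I_j(s)|$ and $\delta_j=n_j/(b2^j)\le1$. Call $s$ \emph{good} if, for all $0\le i<j\le k$:
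\begin{enumerate}
\item[(a)] $\delta_i\ge\delta_j/G$;
\item[(b)] if $I_i(s)$ is the last level-$i$ window in $I_j(s)$ that meets $F$, then $n_i\ge n_j/G$.
\end{enumerate}
Fix $i<j$ and a level-$j$ window containing $n_j$ elements of $F$. Each of its $2^{j-i}$ subwindows of level $i$ contains at most $2^{i-j}n_j/G$ elements violating (a). At most $n_j/G$ elements violate (b). Summing over windows and pairs $(i,j)$, at most $L(L+1)|F|/G\le|F|/2$ elements of $F$ are not good.

Fix a good $s$. We show by induction on $j\le k$ that
\begin{equation}\label{eq:credit}
q_j(s,x)\ge\lambda\delta_j/G.
\end{equation}
Let $i\le j$ be the largest index such that $i=0$ or $(s,x)$ is renewed at level $i-1$. If $i=0$, then $q_i=\lambda\ge\lambda\delta_i$. Otherwise, the induction hypothesis and (a) give
\[
q_i=G^2\min_{l<i}q_l\ge G\lambda\min_{l<i}\delta_l\ge\lambda\delta_i.
\]

Suppose that some $t\in F\cap I_j(s)$ lies to the right of $I_i(s)$. Let $l$ be the largest level with $t\notin I_l(s)$, so that $i\le l<j$. Then $I_l(s)$ is a left window that is active at $t$, and $x\in D_t\subseteq B_{I_l(s)}$. This is a renewal at level $l$, contradicting the choice of $i$.

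Therefore $n_i\ge n_j/G$, by (b) if $i<j$ and trivially if $i=j$. It follows that
\[
q_j=2^{i-j}q_i\ge\frac{\lambda n_i}{b2^j}\ge\frac{\lambda\delta_j}{G},
\]
which proves \eqref{eq:credit}. Applying (a) once more gives $p_k=\min_{j\le k}q_j\ge\lambda\delta_k/G^2$. Since $\delta_k=|F|/|I|$, this is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
Fix an outcome in $\mathcal E$, and order $\Cl^\star$ by time. Its first $2b$ elements contribute at most $2b$. Split the others into at most $L$ groups, consisting of the elements with rank in $(n,2n]$ for $n=2b,4b,\dots$. Fix a nonempty group $A$, so that $|A|\le n$. For each window $I$, define
\[
N_I(x)=|\{t\in A\cap I:x\in D_t\}|,\qquad N=N_{[T]}.
\]
All norms below are with respect to $\mu$. We need to bound $\|N\|_1=\sum_{t\in A}\mu(D_t)$.

\emph{The second moment.} Let $\theta=G^2/\lambda\le2G^2b/S$. For a left window $I$, set
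\[
\chi_I=\min\{N_I,\ N_I^2/(\theta|I|)\}.
\]
Every round in $A\cap I$ is clean and appears in the sum defining $\nu_I$. Applying Lemma~\ref{lem:survive} to each $x$ therefore gives $d\nu_I\ge\frac12\chi_I\,d\mu$. Hence
\begin{equation}\label{eq:chi}
\int_{B_I}\chi_I\,d\mu\le2\Lambda.
\end{equation}

The function $N_{I^+}$ vanishes outside $B_I$, because $I$ is active throughout $I^+$. Where $N_I\ge\theta|I|$, use $N_{I^+}\le|A\cap I^+|$. Elsewhere, use $2N_IN_{I^+}\le N_{I^+}^2/L+LN_I^2$. In both cases,
\[
2N_IN_{I^+}\le N_{I^+}^2/L+\big(2|A\cap I^+|+L\theta|I|\big)\chi_I\1_{B_I}.
\]
Let $\Phi_i$ be the sum of $\|N_I\|_2^2$ over all level-$i$ windows. Expand $N_{I\cup I^+}^2=(N_I+N_{I^+})^2$ and use \eqref{eq:chi} to obtain
\[
\Phi_{i+1}\le(1+1/L)\Phi_i+4\Lambda n+L\Lambda\theta T.
\]
Since $N_I\le b$ at level $0$, we have $\Phi_0\le b\|N\|_1$. Therefore
\begin{equation}\label{eq:l2}
\|N\|_2^2=\Phi_L\le e\big(b\|N\|_1+4L\Lambda n+L^2\Lambda\theta T\big).
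\end{equation}

\emph{The support.} The first round of $A$ is preceded by $n\ge2b$ elements of $\Cl^\star$. So some window $I_0$ active at that round contains at least $(n-b)/L\ge n/(2L)$ of them. At every round of $A$, some active window contains $I_0$. Hence $N$ vanishes outside the union of the regions $B_I$ over the at most $L$ left windows $I\supseteq I_0$.

For each such window, \eqref{eq:range} gives $\nu_I\ge\frac n{2L}\cdot\frac S{2T}\,\mu$. Since $\nu_I(B_I)\le\Lambda$, we obtain
\[
\mu(N>0)\le\min\Big\{1,\ \frac{4L^2\Lambda T}{nS}\Big\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:l2},
\[
\|N\|_1^2\le\mu(N>0)\,\|N\|_2^2\le e\Big(b\|N\|_1+\frac{16L^3\Lambda^2T}{S}+\frac{2L^2G^2\Lambda\,bT}{S}\Big).
\]
As $b\ge1$ and $\Lambda=\Ot(d^2)$, this gives $\|N\|_1\le eb+\Ot(d^2\sqrt{bT/S})$. Summing over the groups proves the lemma.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

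\begin{proof}[Proof of Lemma~\ref{lem:geo}]
We first ignore $O$, $\zeta$ and integrality. For a small rational $\delta>0$, define
\[
\Delta_l=\delta^l\,(l^2g_l,\,-2lg_l,\,g_l,\,1),\qquad s_i=\sum_{l=i}^n\Delta_l,\qquad o_i'=s_i-s_1.
\]
Then $o_i'$ is rational and depends only on $g_1,\dots,g_{i-1}$. Given $(g_l)_l$ and $k$, take $\tau'=(k,k^2,\psi)$, where
\[
\psi=-\frac{\sum_{l=k}^n\delta^l(l-k)^2g_l}{\sum_{l=k}^n\delta^l}.
\]
We have $\Theta_{\tau'}\Delta_l=\delta^l((l-k)^2g_l+\psi)$, so $\Theta_{\tau'}s_k=0$. The term $l=k$ in the numerator of $\psi$ vanishes, so the coefficients of $\psi$ are $\mathcal O(\delta)$ as $\delta\to0$. Hence
\[
\Theta_{\tau'}(o_i'-o_k')=\Theta_{\tau'}s_i=\delta^i\big((i-k)^2g_i+\mathcal O(\delta)\big).
\]
There are finitely many choices of $(g_l)_l$, $k$, $i$ and $v$. We may therefore fix one $\delta$ for which this polynomial has the strict sign of $g_i$ at every tag whenever $i\ne k$.

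Next we move the parameters into $O$. Choose a rational $\tau^0=(w_1^0,w_2^0,\psi^0)\in O$. Choose a rational $\epsilon>0$ such that $\tau^0+\epsilon\tau'\in O$ for each of the finitely many $\tau'$ above. The rational linear map
\[
A(\phi_0,\phi_1,\phi_2,a)=(\epsilon\phi_0-w_1^0\phi_1-w_2^0\phi_2-a\psi^0,\ \phi_1,\ \phi_2,\ a)
\]
satisfies $\Theta_{\tau^0+\epsilon\tau'}(Az)=\epsilon\,\Theta_{\tau'}z$. So the offsets $Ao_i'$ have the required signs at $\tau=\tau^0+\epsilon\tau'$ when $\zeta=0$.

Finally, let $o_i$ be $Ao_i'$ multiplied by one large positive integer that clears all denominators. If this integer is large enough, the signs persist for all $\zeta\in[-1,1]^{10}$. The set defined by \eqref{eq:sign} is then nonempty. It is open because $[-1,1]^{10}$ is compact.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Call an outcome \emph{valid} if every burst $(j,k_j)$ is quiet and
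\[
e_j+o_{j,i}-o_{j,k_j}\in\{0,\dots,Q-1\}^{10}\qquad\text{for all } j,i.
\]
By Hoeffding's inequality, the first condition fails with probability at most $Je^{-n/8}$. This is at most $0.01$, since \eqref{eq:n} gives $n\ge100J$. The offsets are independent of the digits and bounded independently of $Q$. So the second condition fails with probability at most $0.01$ when $Q$ is large.

The tags of a quiet burst affect no polynomial, offset or curve. Hence validity is determined by the conditioned variables. On a valid outcome, these variables also determine all curves and the set $O_J$. For $i\ne k_j$, the planted stream has
\[
z_{j,i}-z^\star=Q^{-j}\big(o_{j,i}-o_{j,k_j}+\xi_{j,i}-\xi_j^\star\big).
\]
Pick $\tau\in O_J$, which lies in every $O_j$. By \eqref{eq:sign}, the value $[\Theta_\tau(z_{j,i}-z^\star)](v)$ has the sign of $g_{j,i}(v)$ at every tag when $i\ne k_j$. For $i=k_j$, this value is zero and the label is $0$.

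Thus, for a small enough $\eta>0$, the linear classifier
\[
x(z,v)\longmapsto\1\big[[\Theta_\tau(z-z^\star)](v)\ge\eta\big]
\]
produces all labels, whatever the unconditioned tags are. Those tags remain independent and uniform. The bursts $(j,k_j)$ are therefore i.i.d.\ draws from the law $\mu$ of $x(z^\star,v)$ with $v$ uniform, and all other instances are fixed.
\end{proof}

The last two proofs use the following observation. The digit $e_j$ is uniform and independent of all other draws, and $o_{j,k_j}$ does not depend on any digit. Hence $\bar e_j$ is uniform and independent of all draws other than $e_j$. By \eqref{eq:curve}, phase $j$ of the null stream depends on $(e_j,k_j)$ only through $\bar e_j$.

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Fix a burst $(j,i)$. Since $o_{j,i}$ does not depend on $g_{j,i}$, the observation shows that the mark $h_{j,i}$ is independent of the preceding run, the curve $z_{j,i}$, the tags of the burst and the learner's seed, taken jointly. Let $\alpha_l$, $\beta_l$ and $\beta'_l$ be the probabilities, given that the burst is quiet, that the learner outputs $\perp$, $0$ and $1$ in its $l$-th round.

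If the burst is quiet, it contains a mistake with probability at least $\max_l\beta_l'\ge b^{-1}\sum_l\beta'_l$. Suppose instead that its mark is $l\ge1$. The $l$-th tag repeats an earlier tag of the burst with probability at most $1/50$. Unless it does, the learner's view when making its $l$-th prediction is the same as in the quiet case, while the label is $1$. So a mistake occurs with probability at least $\beta_l-1/50$. Altogether,
\[
\Pb^0[\text{burst $(j,i)$ contains a mistake}]\ge\frac1{2b}\sum_{l=1}^b(\beta_l+\beta_l')-\frac1{100}.
\]

Given the marks of phase $j$, the index $k_j$ is independent of the run up to the end of that phase. It equals any given quiet burst with probability at least $1/n$. Burst $i$ therefore contributes at least $\frac1n\cdot\frac1{2b}\sum_l\alpha_l$ to the expectation of the second term of $Y_j$. Since $\alpha_l+\beta_l+\beta_l'=1$, summing over $i$ gives $\E^0[Y_j]\ge1/2-1/100$.
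\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:planted}]
Let $\sigma_j$ be the contents of the memory after phase $j$. Let $\omega$ consist of the learner's seed and all variables of the construction except the tails $\xi_{j,i}$. Given $\omega$, the sequence $(\sigma_j)_j$ is a finite Markov chain under either stream. Denote the null and planted kernels by $P_j^0$ and $P_j^1$, and define $H_j^2$ as in Lemma~\ref{lem:chain}.

\emph{One phase.} Work under the null stream. Condition on the seed, on all variables of the phases before $j$, on $\bar e_j$, and on the tags and marks of phase $j$. This fixes $\sigma_{j-1}$ and all earlier examples. Under this conditioning, $k_j$ and $\xi_j^\star$ are independent, $k_j$ takes each value with probability at most $4/n$, and $\xi_j^\star$ is uniform on $\Omega_j$.

Moreover, $\sigma_j$ is now a fixed function of $(\xi_{j,1},\dots,\xi_{j,n})$. Its law is $P_j^0(\cdot\mid\sigma_{j-1})$. The law of the same function with coordinate $k_j$ set to $\xi_j^\star$ is $P_j^1(\cdot\mid\sigma_{j-1})$.

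Let $D$ list the bits of $\sigma_j$ and, for each stored example, the first round in which that example appeared. Then $D$ takes at most $(2T)^S(T+1)^S\le T^{4S}$ values. Let $K$ be the set of bursts of phase $j$ containing a listed round, so that $|K|\le S$. The state $\sigma_j$ is determined by $D$ and $(\xi_{j,i})_{i\in K}$. Lemma~\ref{lem:message} gives
\[
\E^0[H_j^2]\le\frac4n(2S+4S\ln T)\le\frac{28S\ln T}{n}.
\]

\emph{All phases.} By \eqref{eq:n}, we have $\E^0\sum_{j<J}H_j^2\le1/500$. By Lemma~\ref{lem:chain}, for every $j\le J$ the null and planted laws of $(\omega,\sigma_{j-1})$ are within total variation distance $2/\sqrt{500}+5/500<0.1$.

Consider the hybrid stream in which the phases before $j$ are null and phase $j$ is planted. Given $(\omega,\sigma_{j-1})$, the loss $Y_j\in[0,2]$ has the same law in the hybrid and planted streams. Its expectations in these two streams therefore differ by at most $0.2$.

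Finally, $\xi_j^\star$ is uniform on $\Omega_j$ and independent of the seed and of all variables of phases $1,\dots,j$. Substituting it for $\xi_{j,k_j}$ does not change the law of $Y_j$ when the earlier phases are null. The expectation of $Y_j$ in the hybrid stream thus equals $\E^0[Y_j]$, which proves the lemma.
\end{proof}

\end{document}
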